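# Mathematical Programs with Complementarity Constraints: Limit and rate of the smoothing method without linear independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing method replaces complementarity constraints $r_is_i=0$ by $r_is_i=\tau$. Under MPEC-LICQ its feasible sets converge to the original feasible set with rate $\sqrt\tau$. Without this condition they may miss a part of it. We ask what they converge to in that case, and how fast. We consider compact problems whose constraints are affine, or are sufficiently smooth and satisfy the constant rank condition, and we admit weights, $r_is_i=w_i\tau$. For all $w$ outside a null set, the smoothed feasible sets are either empty for small $\tau$ or converge in the Hausdorff distance with exact order $\sqrt\tau$ or $\tau$. Their limit is described by an explicit first order test. Exceptional weights do exist: for certain affine problems with $4k+2$ complementarity constraints, the unweighted method converges to the whole feasible set with rate only $\tau^{1/2^k}$. There are no exceptional weights for monotone lower level problems without coupling constraints. For non-exceptional weights and a nonempty limit, the optimal values converge with rate $O(\sqrt\tau)$ to the minimum over the limit set. For semialgebraic data and almost every linear perturbation of the objective, the minimizers converge with the same rate.

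**Keywords:** complementarity constraints, smoothing method, Hausdorff distance, rate of convergence, constant rank, genericity.

**MSC Subject Classification:** Primary 90C33; Secondary 90C31, 65K05.

## 1. Introduction

We study the program

$$P:\quad \min_x f(x)\quad\text{s.t.}\quad g_j(x)\ge0,\ j\in J,\qquad r_i(x),s_i(x)\ge0,\quad r_i(x)s_i(x)=0,\ i\in I, \tag{1}$$

and its smoothing

$$P_\tau(w):\quad \min_x f(x)\quad\text{s.t.}\quad g_j(x)\ge0,\ j\in J,\qquad r_i(x),s_i(x)\ge0,\quad r_i(x)s_i(x)=w_i\tau,\ i\in I. \tag{2}$$

Here $x\in\mathbb R^n$, $J$ is finite and $I=\{1,\dots,m\}$ with $m\ge1$. The constraint functions are $C^2$ and $f$ is locally Lipschitz. The vector $w>0$ contains the *weights*, and the usual method corresponds to $w=\mathbf 1=(1,\dots,1)$. The feasible sets are denoted by $\mathcal F$ and $\mathcal F_\tau(w)$. Strict complementarity (SC) holds at $\bar x\in\mathcal F$ if $r_i(\bar x)+s_i(\bar x)>0$ for all $i$.

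Bouza and Still [3] proved that, for compact problems, $\mathcal F_\tau(\mathbf 1)$ converges to $\mathcal F$ with rate $O(\sqrt\tau)$ if the active gradients are linearly independent at every feasible point (MPEC-LICQ). They showed that this condition is generic in the data. They also exhibited an affine problem in which it fails and the smoothing loses a part of $\mathcal F$.

The constraints of a given model cannot be made generic at will. The weights, however, can be chosen freely. This suggests the following question.

*If MPEC-LICQ fails, to which set does $\mathcal F_\tau(w)$ converge, at what rate, and can genericity of the weights replace genericity of the data?*

Let $\mathcal L(w)\subset\mathcal F$ be the set of all limits of sequences $x_\nu\in\mathcal F_{\tau_\nu}(w)$ with $\tau_\nu\downarrow0$. We assume compactness and the constant rank condition MPEC-CRCQ. The latter holds for *all* affine constraints, and it also follows from MPEC-LICQ. We define *regular* weights and prove the following.

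* Almost every weight is regular if the constraints are of class $C^N$, $N=\max\{2,n-m+1\}$ (Theorem 3.1).
* For regular $w$ with $\mathcal L(w)\neq\emptyset$, the Hausdorff distance between $\mathcal F_\tau(w)$ and $\mathcal L(w)$ has exact order $\tau$ if SC holds on $\mathcal L(w)$, and exact order $\sqrt\tau$ otherwise (Theorem 4.1).
* For regular $w$, membership in $\mathcal L(w)$ is decided by one quadratic and one linear system, formed from the values and gradients at the point (Theorem 4.2).
* The weight $\mathbf 1$ need not be regular. The exponent can then be exponentially small in $m$, even for affine constraints with $\mathcal L(\mathbf 1)=\mathcal F$ (Example 2.3).

Thus, in this class of problems, linear independence is not what produces the square root. For almost every weight, the method either loses a part of $\mathcal F$ or converges to $\mathcal F$ at the rate found in [3].

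Section 2 contains examples and the assumptions. Regular weights are studied in Section 3, the feasible sets in Section 4, and values and minimizers in Section 5.

We use the following notation. The family of all constraint functions $g_j,r_i,s_i$ is $\mathcal C$, with repetitions counted separately. We put

$$Q=\{x\mid \ell(x)\ge0,\ \ell\in\mathcal C\},\qquad \mathcal A(x)=\{\ell\in\mathcal C\mid\ell(x)=0\},$$

and $J(x)=\{j\mid g_j(x)=0\}$, $I_{rs}(x)=\{i\mid r_i(x)=s_i(x)=0\}$. Gradients are row vectors and norms are Euclidean. The letter $d$ denotes both the distance from a point to a set and the Hausdorff distance between sets.

We now turn to related work. The smoothing method was analyzed by Facchinei, Jiang and Qi [7] for strongly monotone lower level problems, and by Fukushima and Pang [8] under linear independence. Rates for minimizers were obtained in [3] and by Ralph and Wright [14]. The recent analysis [18] of a smoothing algorithm also uses MPEC-LICQ to obtain regularity of the smoothed constraints.

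The closest result without linear independence is due to Stoer and Wechs [16]. They show that the weighted paths of a solvable sufficient linear complementarity problem are analytic in $\sqrt\tau$ at zero. There $n=m$, and $\mathcal F_\tau(w)$ is a single point. For $n>m$ we need a bound that is uniform over a continuum of points. This does not follow from convergence along paths, even for monotone problems (Example 4.1). For semialgebraic data, general principles give some positive exponent, but it can be very small. See [2, 12] for the corresponding questions on semidefinite central paths.

Several tools are adapted from other settings. Choosing a parameter by Sard's theorem is standard in homotopy methods [4]. Regular weights are an analogue, for relative errors, of values that are not asymptotically critical [11, 13]. Grouping constraints by their order of magnitude goes back to Vavasis and Ye [17] and underlies the tropical analysis in [1]. The diagonal rescaling in Lemma 4.2 is in the spirit of Combes and Thomas [5].

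REMARK 1.1 An equality constraint can be entered as two inequalities. This does not affect MPEC-CRCQ, so such constraints are covered.

REMARK 1.2 We do not claim that a suitable weight makes $\mathcal L(w)$ equal to $\mathcal F$. Example 2.1 shows that this is false. The constants in our estimates depend on $w$ and on the data.

## 2. Examples and standing assumptions

The first example is [3, Example 2.3], with a bound added.

EXAMPLE 2.1 Take the pairs $(r_i,s_i)=(x_1,x_2),(x_1,x_3)$ and the constraint $x_1+x_2+x_3\le3$. The set $\mathcal F$ is the union of a segment on the $x_1$-axis and a triangle in the plane $x_1=0$. The points of $\mathcal F_\tau(w)$ have the form $(t,w_1\tau/t,w_2\tau/t)$. Hence $\mathcal L(w)$ contains the segment, but it meets the triangle only in the line $w_2x_2=w_1x_3$. No weight recovers the feasible point $(0,0,1)$.

For affine constraints $\mathcal F$ is a union of polyhedra. The limit set need not be.

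EXAMPLE 2.2 Take the pairs $(x_1,x_3)$, $(x_2,x_4)$, $(1,x_3+x_4)$ and the bounds $1\le x_1,x_2\le4$. Then $\mathcal F=[1,4]^2\times\{0\}$, whereas $\mathcal L(w)$ is the part of $\mathcal F$ on the hyperbola $w_1/x_1+w_2/x_2=w_3$.

In the next example nothing is lost, but the convergence is extremely slow.

EXAMPLE 2.3 Let $k\ge1$. The variables are $t,e,e'$ and $p_j^\pm,q_j^\pm$ for $j=1,\dots,k$. Define the affine functions

$$b_0=t,\qquad c_0=\tfrac12,\qquad b_j=\tfrac12(p_j^++p_j^-)-e,\qquad c_j=\tfrac12(q_j^++q_j^-)-e .$$

We impose the $m=4k+2$ pairs

$$(e,1),\qquad(p_j^\pm,\,1\pm b_{j-1}),\qquad(q_j^\pm,\,1\pm c_{j-1}),\qquad(e',\,1+c_k),$$

and the inequalities $0\le b_j,c_j\le\frac12$ for $j=0,\dots,k$ and $b_k\ge e-e'$. The second member of every pair is at least $\frac12$ on $Q$. So $\mathcal F$ is the segment $0\le t\le\frac12$ on the $t$-axis, and SC holds everywhere on it.

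For $w=\mathbf 1$ and $\tau\le1$, the equations determine all other variables as functions of $t$, with values in $[0,2\tau]$. They give

$$b_j=\frac{\tau b_{j-1}^2}{1-b_{j-1}^2},\qquad c_j=\frac{\tau c_{j-1}^2}{1-c_{j-1}^2},\qquad e-e'=\frac{\tau c_k}{1+c_k}.$$

The bounds on $b_j,c_j$ hold automatically for $t\in[0,\frac12]$. As $t$ runs through this interval, $b_k$ increases from $0$ to $c_k$. Therefore the last inequality means $t\ge t_\tau$, where $t_\tau$ solves $b_k=e-e'$.

Up to positive factors that are bounded above and below, $b_k$ equals $\tau^{2^k-1}t^{2^k}$ and $e-e'$ equals $\tau^{2^k}$. It follows that $t_\tau$ and $d(\mathcal F_\tau(\mathbf 1),\mathcal F)$ have exact order $\tau^{1/2^k}$. For $f=t$, the optimal values and the minimizers converge at this rate as well.

For nonlinear constraints, weights alone cannot prevent slow convergence.

EXAMPLE 2.4 For the pair $(x^k,1)$ with $0\le x\le1$, we have $\mathcal F_\tau(w)=\{(w\tau)^{1/k}\}$ for every $w$ and small $\tau$.

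The following two assumptions are in force in the rest of the paper.

**(A1)** For some $\varepsilon_0>0$, the set $X=\{x\in Q\mid r_i(x)s_i(x)\le\varepsilon_0,\ i\in I\}$ is compact.

**(A2)** MPEC-CRCQ (cf. [9]) holds at each $\bar x\in\mathcal F$. That is, the gradients of every subfamily of $\mathcal A(\bar x)$ have constant rank in a neighborhood of $\bar x$.

By compactness there is an $\varepsilon_1\in(0,\varepsilon_0]$ with the following property. If $x\in Q$ and $\max_i r_i(x)s_i(x)\le\varepsilon_1$, then the gradients of the $g_j$, $j\in J(x)$, have constant rank near $x$. We write

$$H(x)=\{h\mid\nabla g_j(x)h=0,\ j\in J(x)\},\qquad \Psi(x)=\big(\log r_i(x)+\log s_i(x)\big)_{i\in I}.$$

DEFINITION 2.1 A weight $w>0$ is *regular* if there are $\kappa,\tau_0>0$ and a neighborhood $W$ of $w$ such that the following holds. For all $w'\in W$, $0<\tau\le\tau_0$, $x\in\mathcal F_\tau(w')$ and $b\in\mathbb R^m$, there is an $h$ with

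$$\nabla\Psi(x)h=b,\qquad\|h\|\le\kappa\|b\|,\qquad|\nabla\ell(x)h|\le\kappa\|b\|\,\ell(x)\quad(\ell\in\mathcal C).\tag{3}$$

In words, a relative change of the products $r_is_i$ can be realized by comparable relative changes of all constraint functions. Note that (3) implies $h\in H(x)$. The regular weights form an open cone.

## 3. Regular weights and their genericity

In [3] the active functions serve as local coordinates. Without linear independence we can only use some of them, and we will choose the smallest ones first.

LEMMA 3.1 *Let $\bar x\in\mathcal F$ and let $\prec$ be a linear order on $\mathcal A=\mathcal A(\bar x)$. There is a diffeomorphism $y=(y_1,\dots,y_n)$ from a neighborhood $U$ of $\bar x$ onto an open box, with $y_1,\dots,y_p\in\mathcal A$ for some $p$, such that each $\ell\in\mathcal A$ depends only on the coordinates $y_k$ with*

$$k\in S_\ell:=\{k\le p\mid y_k\preceq\ell\}.$$

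*The map $y$ is as smooth as the constraints. For affine constraints it is affine and $U=\mathbb R^n$.*

PROOF. Run through $\mathcal A$ in increasing order. Select a function if its gradient at $\bar x$ is not spanned by the gradients selected before. This gives $y_1,\dots,y_p$, which we complete to a chart by some of the $x_k$.

For $\ell\in\mathcal A$, the family consisting of $\ell$ and the $y_k$, $k\in S_\ell$, has rank $|S_\ell|$ at $\bar x$. By (A2) it has the same rank on a small $U$. Hence $\partial\ell/\partial y_k=0$ on the box for $k\notin S_\ell$. □

We write $\partial_k=\partial/\partial y_k$. For $\ell\in\mathcal A$, the numbers $\gamma_{\ell k}=\partial_k\ell$ are the same at all points of $U$ with $y_1=\dots=y_p=0$. For each ordered subfamily $(\mathcal A,\prec)$ of $\mathcal C$, we fix countably many such charts covering $\{x\in\mathcal F\mid\mathcal A(x)=\mathcal A\}$. In the affine case one chart suffices.

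Consider a sequence $x_\nu\in\mathcal F_{\tau_\nu}(w^\nu)$ with $\tau_\nu\downarrow0$ and $w^\nu\to w>0$. After passing to a subsequence, we can arrange the following.

1. $x_\nu\to\bar x\in\mathcal F$. Moreover, $\mathcal A=\mathcal A(\bar x)$ has an order $\prec$ such that $\ell\prec\ell'$ implies $\ell(x_\nu)\le\ell'(x_\nu)$ for all $\nu$. We take one of the fixed charts for $(\mathcal A,\prec)$ that contains $\bar x$, and put
$$a_k=y_k(x_\nu)\quad(k\le p),\qquad a_k=1\quad(k>p).$$
2. Each sequence $\ell(x_\nu)$, $\ell\in\mathcal C$, is either always zero or always positive. We put $K=\{k\mid a_k>0\}$.
3. Let $\Sigma$ consist of the positive sequences $\ell(x_\nu)$, the sequences $1$ and $\sqrt{\tau_\nu}$, and, with each such sequence $a$, the sequence $\tau_\nu/a$. The quotient of any two members of $\Sigma$ converges in $[0,\infty]$.

Such a sequence is called *ordered*. We write $a\asymp a'$ if $a/a'$ has a limit in $(0,\infty)$. From now on the index $\nu$ is often suppressed. Functions are evaluated at $x_\nu$ unless indicated otherwise, $\nu$ is large, and $C$ denotes constants independent of $\nu$.

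For $\ell\in\mathcal A$ and $k\in S_\ell$ we have $0\le a_k\le\ell$. So Taylor's formula gives

$$\sum_{k\in S_\ell}\gamma_{\ell k}a_k=\ell+O(\ell^2),\qquad\sum_{k\in S_\ell}a_k\,\partial_k\ell=\ell+O(\ell^2).\tag{4}$$

For all $k\in K$ and all $\ell\in\mathcal C$ with $\ell>0$,

$$\frac{a_k|\partial_k\ell|}{\ell}\le C\min\Big\{\frac{a_k}{\ell},\frac{\ell}{a_k}\Big\}.\tag{5}$$

Indeed, if $\ell\in\mathcal A$, then either $\partial_k\ell=0$ or $a_k\le\ell$. If $\ell\notin\mathcal A$, then $\ell\asymp1$ and $a_k\le1$.

For $\xi\in\mathbb R^K$, define $h(\xi)$ by $\nabla y_k\,h(\xi)=a_k\xi_k$ for $k\in K$ and $\nabla y_k\,h(\xi)=0$ for $k\notin K$. Then

$$\|h(\xi)\|\le C\max_k a_k|\xi_k|,\qquad|\nabla\ell\,h(\xi)|\le C\ell\,\|\xi\|\quad(\ell\in\mathcal C).\tag{6}$$

The second bound also holds if $\ell=0$, because then $S_\ell\cap K=\emptyset$. In particular $h(\xi)\in H(x_\nu)$. Finally, $\nabla\Psi\,h(\xi)=M^\nu\xi$, where

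$$M^\nu_{ik}=a_k\Big(\frac{\partial_kr_i}{r_i}+\frac{\partial_ks_i}{s_i}\Big),\qquad i\in I,\ k\in K .$$

These matrices are bounded by (5). We include in the definition of an ordered sequence that they converge to a matrix $M$.

LEMMA 3.2 *A weight $w$ is regular if and only if $M$ has rank $m$ for every ordered sequence with $w^\nu\to w$.*

PROOF. Let $w$ be regular and $b\in\mathbb R^m$. The vectors $h$ from (3) satisfy $|\nabla y_k\,h|\le Ca_k$ for all $k$. Hence $h=h(\xi^\nu)$ with $\xi^\nu$ bounded, and an accumulation point solves $M\xi=b$.

If $w$ is not regular, there is an ordered sequence along which the least admissible $\kappa$ in (3) tends to infinity or is infinite. If $M$ had rank $m$, the matrices $M^\nu$ would have bounded right inverses. Then (6) would give (3) with a fixed $\kappa$, a contradiction. □

THEOREM 3.1 *Let the constraint functions be of class $C^N$, $N=\max\{2,n-m+1\}$. Then the non-regular weights form a relatively closed subset of $\{w>0\}$ of Lebesgue measure zero. For affine constraints, they lie in the zero set of a nonzero polynomial.*

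PROOF. We define a countable family of maps and show that every non-regular weight is a critical value of one of them.

Take one of the fixed charts and a set $K$ with $\{p+1,\dots,n\}\subset K\subset\{1,\dots,n\}$. For each $r_i$ or $s_i$ that belongs to $\mathcal A$, denoted by $\ell$, take a subset $T_\ell\subset S_\ell\cap K$. For $\eta\in\mathbb R^K$ and $\ell$ among the $r_i,s_i$, put

$$\ell^0(\eta)=\begin{cases}\sum_{k\in T_\ell}\gamma_{\ell k}\eta_k,&\ell\in\mathcal A,\\[2pt] \ell\big(y^{-1}(0,\dots,0,\eta_{p+1},\dots,\eta_n)\big),&\ell\notin\mathcal A,\end{cases}\qquad\Theta(\eta)=\big(r_i^0(\eta)s_i^0(\eta)\big)_{i\in I}.$$

Each $\Theta$ is a $C^N$ map from an open set of dimension at most $n$ into $\mathbb R^m$. By Sard's theorem [15], the values it takes at points where its Jacobian has rank less than $m$ form a null set. For affine constraints there are only finitely many maps $\Theta$, and they are polynomial. Their critical values then form a semialgebraic null set, and such a set lies in an algebraic hypersurface.

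Now consider an ordered sequence with $w^\nu\to w$. The map $a\mapsto\tau/a$ is an involution on the $\asymp$-classes of $\Sigma$, and its only fixed class is that of $\sqrt\tau$. So we can choose a representative $\hat a$ in the class of each $a$ in such a way that $\hat1=1$ and $\widehat{\tau/a}=\tau/\hat a$. Since $s_i\asymp\tau/r_i$, we get $\hat r_i\hat s_i=\tau$. Choose

$$T_\ell=\{k\in S_\ell\cap K\mid a_k\asymp\ell\},\qquad \bar\eta_k=\lim a_k/\hat a_k>0\quad(k\in K,\ k\le p),\qquad\bar\eta_k=y_k(\bar x)\quad(k>p).$$

For $k\in S_\ell\setminus T_\ell$ we have $a_k/\ell\to0$. Hence $\ell/\hat\ell\to\ell^0(\bar\eta)$ for each $\ell$ among the $r_i,s_i$. This follows from (4) if $\ell\in\mathcal A$, and from continuity otherwise. Therefore

$$\Theta_i(\bar\eta)=\lim r_is_i/\tau=w_i .$$

In the same way,

$$\frac{a_k\partial_k\ell}{\ell}\ \longrightarrow\ D_k\,\frac{(\partial\ell^0/\partial\eta_k)(\bar\eta)}{\ell^0(\bar\eta)},\qquad D_k=\bar\eta_k\ \ (k\le p),\quad D_k=1\ \ (k>p).$$

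Thus $M=\operatorname{diag}(w)^{-1}\,\nabla\Theta(\bar\eta)\operatorname{diag}(D)$. If $w$ is not regular, Lemma 3.2 provides an ordered sequence with $\operatorname{rank}M<m$. Then $w$ is a critical value of $\Theta$. □

In two important cases there are no exceptional weights, so that the usual choice $w=\mathbf 1$ is covered.

PROPOSITION 3.1 *Every weight is regular in each of the following cases.*

*(a) MPEC-LICQ holds at all points of $\mathcal F$.*

*(b) $x=(z,\zeta)$ with $\zeta\in\mathbb R^m$ and $r_i=\zeta_i$, the functions $g_j$ depend only on $z$, and the (not necessarily symmetric) matrix $\nabla_\zeta s(x)$ is positive semidefinite on $X$.*

PROOF. (a) All active functions are coordinates. If $y_k$ is an active member of the $i$-th pair, then column $k$ of $M$ is the $i$-th unit vector. Lemma 3.2 applies.

(b) Let $x\in\mathcal F_\tau(w')$ and $h=(0,\delta)$. Put $e_i=\delta_i/\zeta_i$ and $e_i'=\nabla s_i\,h/s_i$, so that $\nabla\Psi\,h=e+e'$. Since $\tau\sum_iw_i'e_ie_i'=\delta^T\nabla_\zeta s\,\delta\ge0$, we have

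$$\sum_iw_i'\big(e_i^2+e_i'^2\big)\le\sum_iw_i'(e_i+e_i')^2 .$$

The linear map $\delta\mapsto e+e'$ is therefore injective, hence bijective. The solution of $e+e'=b$ satisfies (3), because $\zeta$ is bounded and $\nabla g_j\,h=0$. □

## 4. Rate and limit of the feasible sets

We first convert bounds on velocities into bounds on Hausdorff distances.

LEMMA 4.1 *Let $\beta:[t_0,t_1]\to\mathbb R^m$ be $C^1$ with $e^{\beta_i(t)}\le\varepsilon_1$, and let*

$$G(t)=\{x\in Q\mid r_i(x)s_i(x)=e^{\beta_i(t)},\ i\in I\}.$$

*Suppose that for all $t$ and all $x\in G(t)$ we have $\nabla\Psi(x)H(x)=\mathbb R^m$, and that some $h\in H(x)$ with $\|h\|\le L$ solves $\nabla\Psi(x)h=\dot\beta(t)$. Then either all $G(t)$ are empty, or none is and $d(G(t),G(t'))\le L|t-t'|$.*

PROOF. Let $x\in G(t)$. By the constant rank theorem, the common zeros of the $g_j$, $j\in J(x)$, form near $x$ a manifold with tangent space $H(x)$. This manifold lies in $Q$ near $x$, and $\Psi$ is a submersion on it. Hence there is a $C^1$ curve $x(t')\in G(t')$, defined for $t'$ near $t$, with $x(t)=x$ and $\dot x(t)=h$.

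So the set of $t$ with $G(t)\ne\emptyset$ is open in $[t_0,t_1]$. It is closed by (A1). Suppose that it is the whole interval, and fix $z\in\mathbb R^n$. The function $\psi(t)=d(z,G(t))$ is lower semicontinuous by (A1). The curve through a nearest point gives

$$\psi(t')\le\psi(t)+(L+o(1))|t'-t|\qquad(t'\to t).$$

Thus $\psi$ is continuous, and these bounds on its Dini derivatives make it $L$-Lipschitz. Taking $z\in G(t)$ proves the claim. □

Let $w$ be regular. We apply the lemma to the segment from $\log(\tau w)$ to $\log(\tau w')$, using (3). For $w'$ near $w$ and small $\tau$, the sets $\mathcal F_\tau(w')$ and $\mathcal F_\tau(w)$ are then either both empty or satisfy

$$d(\mathcal F_\tau(w'),\mathcal F_\tau(w))\le\kappa\,\|\log w'-\log w\|.\tag{7}$$

Applied to a change of $\tau$, however, (3) only gives the bound $\kappa\sqrt m\,|\log\tau-\log\tau'|$. This does not even imply convergence. The next lemma gains the missing factor $\sqrt\tau$ and is the main step of the paper.

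The constraint values may have many different orders of magnitude. But an equation $r_is_i=w_i\tau$ links the size $a$ only to the size $\tau/a$. We therefore sort all quantities by their logarithmic distance from $\sqrt\tau$.

LEMMA 4.2 *Let $w$ be regular. There are $C,\tau_0>0$ such that for $0<\tau\le\tau_0$ and every $x\in\mathcal F_\tau(w)$, some $h\in H(x)$ satisfies*

$$\nabla\Psi(x)h=\mathbf 1,\qquad\|h\|\le C\sqrt\tau .$$

*If SC holds at all points of $\mathcal L(w)$, the bound can be replaced by $C\tau$.*

PROOF. If the assertion fails, it fails along an ordered sequence with $w^\nu=w$, with the best constant tending to infinity. So it suffices to construct $h$ of the stated order along a subsequence of a given ordered sequence. By Lemma 3.2, $M$ has rank $m$.

*Step 1: rescaling the Jacobian.* For $a>0$ let $\lambda(a)=\max\{a/\sqrt\tau,\sqrt\tau/a\}$. Put $\lambda_k=\lambda(a_k)$ for $k\in K$ and $\mu_i=\lambda(r_i)$ for $i\in I$. Since $r_is_i=w_i\tau$, we also have $\lambda(s_i)\asymp\mu_i$.

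As $\log\lambda(a)=|\log(a/\sqrt\tau)|$, the triangle inequality gives

$$|\log\lambda(a)-\log\lambda(a')|\le|\log a-\log a'|.$$

Together with (5) this yields

$$|M^\nu_{ik}|\le C\min\{\mu_i/\lambda_k,\ \lambda_k/\mu_i\}.\tag{8}$$

Call the $\asymp$-classes of the sequences $\mu_i,\lambda_k$ *levels*. They are linearly ordered by growth. By (8), $M_{ik}=0$ unless row $i$ and column $k$ have the same level. So $M$ is block diagonal, and each diagonal block has linearly independent rows.

Now let $\widetilde M^\nu_{ik}=\mu_iM^\nu_{ik}/\lambda_k$. By (8),

$$|\widetilde M^\nu_{ik}|\le C\min\{\mu_i^2/\lambda_k^2,\,1\}.$$

Along a subsequence, $\widetilde M^\nu$ converges to a matrix $\widetilde M$. Its entries vanish whenever the column has a higher level than the row. Its diagonal blocks are those of $M$, with rows and columns multiplied by positive numbers. Thus $\widetilde M$ is block triangular with surjective diagonal blocks, and it has rank $m$. Consequently the matrices $\widetilde M^\nu$ have bounded right inverses.

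*Step 2: an approximate solution.* Put $\xi^0_k=1$ if $a_k\le\sqrt\tau$ and $\xi^0_k=0$ otherwise. Let $h^0=h(\xi^0)$. By (6), $\|h^0\|\le C\sqrt\tau$. We claim that the residual $b=\mathbf 1-M^\nu\xi^0$ satisfies

$$|b_i|\le C/\mu_i\qquad(i\in I).\tag{9}$$

This is clear if $\mu_i$ is bounded. If $\mu_i\to\infty$, we may assume by symmetry that $r_i\asymp\sqrt\tau/\mu_i$ and $s_i\asymp\mu_i\sqrt\tau$. Then $r_i\in\mathcal A$, and $a_k\le r_i\le\sqrt\tau$ for all $k\in S_{r_i}$. By (4),

$$\frac{\nabla r_i\,h^0}{r_i}=1+O(r_i)=1+O(1/\mu_i),\qquad\frac{|\nabla s_i\,h^0|}{s_i}\le\frac{C\sqrt\tau}{s_i}=O(1/\mu_i).$$

This proves (9).

*Step 3: the correction.* By Step 1 and (9), the system $\widetilde M^\nu\tilde\xi=(\mu_ib_i)_{i\in I}$ has a bounded solution $\tilde\xi$. Then $\xi_k=\tilde\xi_k/\lambda_k$ solves $M^\nu\xi=b$, and

$$a_k|\xi_k|\le Ca_k/\lambda_k\le C\sqrt\tau .$$

By (6), the vector $h=h^0+h(\xi)$ has the required properties.

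Finally, suppose that SC holds on $\mathcal L(w)$, and in particular at $\bar x$. Then each pair has one member $\asymp\tau$ and one member $\asymp1$. Put $\xi_k^0=1$ if $a_k=O(\tau)$ along the sequence, and $\xi_k^0=0$ otherwise. As in Step 2, we get $\|h^0\|=O(\tau)$ and $b=O(\tau)$. A bounded right inverse of $M^\nu$ gives a correction of order $\tau$. □

THEOREM 4.1 *Assume (A1), (A2) and let $w$ be regular. Then either $\mathcal F_\tau(w)$ is empty for all small $\tau>0$, or it is nonempty for all small $\tau>0$. In the second case $\mathcal L(w)\neq\emptyset$, and the following holds.*

*(a) There is an $\alpha>0$ such that for all small $\tau,\tau'>0$,*

$$d(\mathcal F_\tau(w),\mathcal F_{\tau'}(w))\le\alpha\,|\sqrt\tau-\sqrt{\tau'}|,\qquad d(\mathcal F_\tau(w),\mathcal L(w))\le\alpha\sqrt\tau .$$

*(b) The distance $d(\mathcal F_\tau(w),\mathcal L(w))$ has exact order $\sqrt\tau$ if SC fails at some point of $\mathcal L(w)$. Otherwise it has exact order $\tau$.*

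PROOF. Apply Lemma 4.1 with $t=\sqrt\tau$ and $\beta(t)=\log w+2(\log t)\mathbf 1$. Here $\dot\beta=(2/t)\mathbf 1$, so Lemma 4.2 allows the constant $L=2C$ on every compact subinterval of some interval $(0,\sqrt{\tau_0}\,]$. This gives the alternative and the first bound in (a).

The nonempty compact subsets of $X$ form a complete metric space. So $\mathcal F_\tau(w)$ has a Hausdorff limit, which must be $\mathcal L(w)$. Letting $\tau'\to0$ gives the second bound in (a). If SC holds on $\mathcal L(w)$, the same argument with $t=\tau$ gives the upper bound $O(\tau)$.

For the lower bounds, let $\bar x\in\mathcal L(w)$ and $x\in\mathcal F_\tau(w)$. Then $w_i\tau=r_i(x)s_i(x)\le C\|x-\bar x\|$ for every $i$. If $i\in I_{rs}(\bar x)$, then even $w_i\tau\le C\|x-\bar x\|^2$. □

Knowing the rate, we can identify the limit. For $\bar x\in\mathcal F$ let

$$T(\bar x)=\{h\mid\nabla\ell(\bar x)h\ge0,\ \ell\in\mathcal A(\bar x)\}.$$

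THEOREM 4.2 *Assume (A1), (A2) and let $w$ be regular. A point $\bar x\in\mathcal F$ belongs to $\mathcal L(w)$ if and only if there are $u,v\in T(\bar x)$ with*

$$\big(\nabla r_i(\bar x)u\big)\big(\nabla s_i(\bar x)u\big)=w_i\quad(i\in I_{rs}(\bar x)),\qquad\nabla(r_is_i)(\bar x)\,u=0\quad(i\notin I_{rs}(\bar x)),\tag{10}$$

$$\nabla(r_is_i)(\bar x)\,v=w_i\quad(i\notin I_{rs}(\bar x)).\tag{11}$$

PROOF. Let $\bar x\in\mathcal L(w)$. By Theorem 4.1 there is an ordered sequence $x_\nu\in\mathcal F_{\tau_\nu}(w)$ for which $(x_\nu-\bar x)/\sqrt{\tau_\nu}$ converges to some $u$. For $\ell\in\mathcal A(\bar x)$ we then have $\ell(x_\nu)/\sqrt{\tau_\nu}\to\nabla\ell(\bar x)u$. This gives $u\in T(\bar x)$ and the first part of (10). For $i\notin I_{rs}(\bar x)$, the active member of the pair is $O(\tau_\nu)$, which gives the second part.

Define $v_\nu$ by $\nabla y(\bar x)v_\nu=(y(x_\nu)-y(\bar x))/\tau_\nu$. By (4),

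$$\nabla\ell(\bar x)v_\nu=(1+o(1))\,\ell(x_\nu)/\tau_\nu\qquad(\ell\in\mathcal A(\bar x)).$$

So $v_\nu\in T(\bar x)$, and $\nabla(r_is_i)(\bar x)v_\nu\to w_i$ for $i\notin I_{rs}(\bar x)$. A linear image of the polyhedral cone $T(\bar x)$ is closed. Hence (11) has a solution in $T(\bar x)$.

Conversely, let $u,v\in T(\bar x)$ solve (10) and (11). Split $\mathcal A(\bar x)$ into three groups:

* $\mathcal A_1$ contains the $\ell$ with $\nabla\ell(\bar x)u=\nabla\ell(\bar x)v=0$.
* $\mathcal A_2$ contains the $\ell$ with $\nabla\ell(\bar x)u=0<\nabla\ell(\bar x)v$.
* $\mathcal A_3$ contains the $\ell$ with $\nabla\ell(\bar x)u>0$.

Apply Lemma 3.1 with an order in which $\mathcal A_1$ comes first and $\mathcal A_3$ last. Define $x_\tau$ by

$$y(x_\tau)=y(\bar x)+\nabla y(\bar x)(\sqrt\tau\,u+\tau v).$$

Coordinates belonging to $\mathcal A_1$ vanish at $x_\tau$, and those belonging to $\mathcal A_2$ are linear in $\tau$. By the dependence stated in Lemma 3.1,

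$$\ell(x_\tau)=\begin{cases}0,&\ell\in\mathcal A_1,\\ \tau\,\nabla\ell(\bar x)v+O(\tau^2),&\ell\in\mathcal A_2,\\ \sqrt\tau\,\nabla\ell(\bar x)u+O(\tau),&\ell\in\mathcal A_3.\end{cases}$$

Thus $x_\tau\in Q$ for small $\tau$. Both members of a pair in $I_{rs}(\bar x)$ lie in $\mathcal A_3$, and the active member of any other pair lies in $\mathcal A_2$. By (10) and (11), $x_\tau\in\mathcal F_\tau(w_\tau)$ for some $w_\tau\to w$. Now (7) gives $d(x_\tau,\mathcal F_\tau(w))\to0$, so $\bar x\in\mathcal L(w)$. □

For affine constraints, the solvability of (10) depends only on the face of $Q$ whose relative interior contains $\bar x$. On that face, (11) says that the reciprocals $w_i/(r_i(\bar x)+s_i(\bar x))$, $i\notin I_{rs}(\bar x)$, lie in a fixed polyhedral cone. This is the source of the curved limit in Example 2.2.

COROLLARY 4.1 *Let $\mathcal F\ne\emptyset$ and let $w$ be regular. The following are equivalent.*

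*(i) $\mathcal F_\tau(w)$ converges to $\mathcal F$ in the Hausdorff distance.*

*(ii) $d(\mathcal F_\tau(w),\mathcal F)=O(\sqrt\tau)$.*

*(iii) The systems (10) and (11) are solvable in $T(\bar x)$ at every $\bar x\in\mathcal F$.*

PROOF. By Theorems 4.1 and 4.2, each statement is equivalent to $\mathcal L(w)=\mathcal F$. □

Under MPEC-LICQ every weight is regular. Condition (iii) also holds, since the derivatives of the active functions can be prescribed freely. So the corollary contains [3, Lemma 4.3]. Example 2.3 with $k\ge2$ shows that (i) does not imply (ii) for exceptional weights.

The next corollary applies to bilevel programs whose lower level is a linear or convex quadratic program, written as a linear complementarity problem. Neither unique solutions nor unique multipliers are required.

COROLLARY 4.2 *Let $Z$ be a nonempty polytope and $s(z,\zeta)=A\zeta+Bz+q$ with $A$ positive semidefinite. Suppose that for each $z\in Z$ there is a $\zeta>0$ with $s(z,\zeta)>0$. For any $w>0$, let $\zeta_\tau(z)>0$ be the solution of $\zeta_is_i(z,\zeta)=w_i\tau$, $i\in I$. Then the graph of $\zeta_\tau$ over $Z$ converges in the Hausdorff distance, with rate $O(\sqrt\tau)$, to the set described in Theorem 4.2.*

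PROOF. Under these assumptions $\zeta_\tau(z)$ exists and is unique [10]. Its graph is $\mathcal F_\tau(w)$.

If $\zeta^0$ is strictly feasible for $z^0$, it is also strictly feasible for $z$ near $z^0$. For such $z$ and $(z,\zeta)\in Q$, monotonicity gives

$$\zeta^Ts(z,\zeta^0)\le\zeta^Ts(z,\zeta)+(\zeta^0)^Ts(z,\zeta^0).$$

Covering $Z$ by finitely many such neighborhoods proves (A1). The constraints are affine, so (A2) holds. Now apply Proposition 3.1(b) and Theorem 4.1. □

EXAMPLE 4.1 Let $z\in[-1,1]$, and let the lower level minimize $z(\chi_1+\chi_2)$ over $\chi\in[0,1]^2$. Smoothing its optimality conditions with $w=\mathbf 1$ gives

$$z=\tau/\chi_i-\tau/(1-\chi_i),\qquad i=1,2.$$

Over $z=0$, the admissible $\chi$ in $\mathcal F$ fill the square, and the pointwise limit of the path is its center. The set $\mathcal L(\mathbf 1)$ contains exactly the diagonal $\chi_1=\chi_2$ there. The pointwise limit is discontinuous in $z$, so the paths do not converge uniformly, although their graphs converge with rate $O(\sqrt\tau)$.

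## 5. Optimal values and minimizers

In this section $w$ is a fixed regular weight with $\mathcal L(w)\ne\emptyset$. Let $\varphi$, $\varphi_\tau$ and $\varphi_0$ be the minima of $f$ over $\mathcal F$, $\mathcal F_\tau(w)$ and $\mathcal L(w)$, respectively.

As in [3], a point $\bar x\in\mathcal F$ is a local minimizer of order $\omega\ge1$ of $P$ if, for some $\sigma>0$,

$$f(x)\ge f(\bar x)+\sigma\|x-\bar x\|^\omega\qquad\text{for all }x\in\mathcal F\text{ near }\bar x.$$

COROLLARY 5.1 *(a) We have $|\varphi_\tau-\varphi_0|=O(\sqrt\tau)$. The limit $\varphi_0$ equals $\varphi$ if (10) and (11) are solvable in $T(\bar x)$ at some global minimizer $\bar x$ of $P$. Otherwise $\varphi_0>\varphi$.*

*(b) Let $\bar x$ be a local minimizer of order $\omega$ of $P$ at which (10) and (11) are solvable in $T(\bar x)$. Then for small $\tau$ there are local minimizers $\bar x_\tau$ of $P_\tau(w)$ with $\|\bar x_\tau-\bar x\|=O(\tau^{1/(2\omega)})$.*

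PROOF. Part (a) follows from Theorems 4.1 and 4.2, since $f$ is Lipschitz on $X$.

For (b) we use the argument of [3, Corollaries 5.1 and 5.2]. Let $\bar x_\tau$ minimize $f$ over the intersection of $\mathcal F_\tau(w)$ with a small closed ball around $\bar x$. Since $\bar x\in\mathcal L(w)$, Theorem 4.1 gives $f(\bar x_\tau)\le f(\bar x)+O(\sqrt\tau)$. It also gives a point $\hat x_\tau\in\mathcal F$ within $\alpha\sqrt\tau$ of $\bar x_\tau$. Hence $\sigma\|\hat x_\tau-\bar x\|^\omega=O(\sqrt\tau)$, which proves the bound. In particular, $\bar x_\tau$ is an interior point of the ball for small $\tau$. □

In [3, Theorem 5.1] the rate $\sqrt\tau$ for minimizers is derived from MPEC-LICQ, strict positivity of multipliers and a second order condition. We now obtain this rate, with respect to the limit problem, by perturbing only the objective.

THEOREM 5.1 *Assume (A1), (A2), and let $w$ be regular with $\mathcal L(w)\neq\emptyset$. Let $f$ and the constraint functions be semialgebraic. Then for almost every $c\in\mathbb R^n$ the following holds. The function $f(x)+c^Tx$ has a unique minimizer $\bar x$ over $\mathcal L(w)$. For all small $\tau$ it has a unique minimizer $\bar x_\tau$ over $\mathcal F_\tau(w)$, and*

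$$\|\bar x_\tau-\bar x\|=O(\sqrt\tau).$$

*If $\mathcal L(w)=\mathcal F$, then $\bar x$ is the global solution of $P$ with this objective.*

PROOF. Let $\varphi_\tau(c)$ and $\varphi_0(c)$ be the corresponding optimal values. They are concave and Lipschitz in $c$, and semialgebraic in $(c,\tau)$. Every minimizer is a supergradient. So at a point of differentiability the minimizer is unique and equals the gradient.

We use two facts on semialgebraic functions of one variable [6, Chapter 3]. Such a function has one-sided limits in $[-\infty,\infty]$. In a semialgebraic family, the number of its intervals of monotonicity is uniformly bounded.

The set of $(c,\tau)$ at which $\varphi_\tau$ is not differentiable in $c$ is semialgebraic, and its section for each fixed $\tau$ is null. By Fubini's theorem, its section for almost every fixed $c$ is null, hence finite. So for almost every $c$, the function $\varphi_0$ and the functions $\varphi_\tau$ for all small $\tau$ are differentiable at $c$. This proves uniqueness. It also gives

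$$\frac{\bar x_\tau-\bar x}{\sqrt\tau}=\nabla E_\tau(c)^T,\qquad E_\tau:=\frac{\varphi_\tau-\varphi_0}{\sqrt\tau}.$$

Fix a cube $\Omega\subset\mathbb R^n$. By Theorem 4.1, $|E_\tau|\le C$ on $\Omega$, uniformly in $\tau$. On each segment parallel to an axis, $E_\tau$ has a bounded number of intervals of monotonicity. Its variation on such segments is therefore bounded, and

$$\int_\Omega|\partial E_\tau/\partial c_k|\,dc\le C'\qquad(k=1,\dots,n),$$

with $C'$ independent of $\tau$.

For almost every $c$, the semialgebraic function $\tau\mapsto|\partial E_\tau(c)/\partial c_k|$ has a limit in $[0,\infty]$ as $\tau\downarrow0$. By Fatou's lemma this limit is finite almost everywhere in $\Omega$. Countably many cubes cover $\mathbb R^n$, so the theorem follows. □

We close with an observation on the scope of the results.

REMARK 5.1 Under linear independence, [3, Remark 5.3] indicates the rate $\tau^{1/\mu}$ for products of $\mu$ factors. Theorem 4.1 has no such extension. Consider the following system of products of three nonnegative affine factors, with $j=1,\dots,k$:

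$$x_{j-1}\cdot x_{j-1}\cdot z_j=w_j\tau,\qquad x_j\cdot z_j\cdot1=w_j'\tau,\qquad x_k\cdot1\cdot1=w_0\tau .$$

It has exactly one solution, and this solution converges as $\tau\downarrow0$. Since $x_j=(w_j'/w_j)\,x_{j-1}^2$, the coordinate $x_0$ has exact order $\tau^{1/2^k}$ for *every* choice of weights. The bound (8), which rests on the pairing of the sizes $a$ and $\tau/a$, is specific to two factors.

## References

[1] Allamigeon X., Benchimol P., Gaubert S., Joswig M., *Long and winding central paths*, arXiv:1405.4161, (2014).

[2] Basu S., Mohammad-Nezhad A., *On the central path of semidefinite optimization: degree and worst-case convergence rate*, arXiv:2105.06630, (2021).

[3] Bouza G., Still G., *Mathematical programs with complementarity constraints: convergence properties of a smoothing method*, Mathematics of Operations Research 32, 467-483, (2007).

[4] Chow S.-N., Mallet-Paret J., Yorke J.A., *Finding zeroes of maps: homotopy methods that are constructive with probability one*, Mathematics of Computation 32, 887-899, (1978).

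[5] Combes J.M., Thomas L., *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Communications in Mathematical Physics 34, 251-270, (1973).

[6] van den Dries L., *Tame Topology and O-minimal Structures*, Cambridge University Press, (1998).

[7] Facchinei F., Jiang H., Qi L., *A smoothing method for mathematical programs with equilibrium constraints*, Mathematical Programming 85, 107-134, (1999).

[8] Fukushima M., Pang J.-S., *Convergence of a smoothing continuation method for mathematical programs with complementarity constraints*, Lecture Notes in Economics and Mathematical Systems 477, Springer, 99-110, (1999).

[9] Hoheisel T., Kanzow C., Schwartz A., *Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints*, Mathematical Programming 137, 257-288, (2013).

[10] Kojima M., Megiddo N., Noma T., Yoshise A., *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, (1991).

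[11] Kurdyka K., Orro P., Simon S., *Semialgebraic Sard theorem for generalized critical values*, Journal of Differential Geometry 56, 67-92, (2000).

[12] Mohammad-Nezhad A., Sampourmahani P., Terlaky T., *Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization*, arXiv:2611.07080, (2026).

[13] Rabier P.J., *Ehresmann fibrations and Palais-Smale conditions for morphisms of Finsler manifolds*, Annals of Mathematics 146, 647-691, (1997).

[14] Ralph D., Wright S.J., *Some properties of regularization and penalization schemes for MPECs*, Optimization Methods and Software 19, 527-556, (2004).

[15] Sard A., *The measure of the critical values of differentiable maps*, Bulletin of the American Mathematical Society 48, 883-890, (1942).

[16] Stoer J., Wechs M., *Infeasible-interior-point paths for sufficient linear complementarity problems and their analyticity*, Mathematical Programming 83, 407-423, (1998).

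[17] Vavasis S.A., Ye Y., *A primal-dual interior point method whose running time depends only on the constraint matrix*, Mathematical Programming 74, 79-120, (1996).

[18] Wang K., Biegler L.T., *Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints*, arXiv:2603.23389, (2026).
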